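# Gradient Reconstruction over the Record Domain: The Optimal Rate for Private Training of Overparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for DPDR (Liu et al., 2024) concerns smooth nonconvex losses whose per-sample gradients have variance at most $\tau^2$. Its bound contains a clipping bias, and a noise term that grows with the model dimension $d$ and the number of steps. We replace both by one term that does not involve $d$. Suppose the $n$ records come from a domain of size $N$, and put $\kappa=\sqrt{\ln N\,\ln(1/\delta)}/(n\epsilon)$. For $d\ge\log_2N$, and under mild conditions on the other parameters, we prove that the optimal expected squared gradient norm under $(\epsilon,\delta)$-differential privacy is

$$\Theta\big(\min\{\rho\Delta,\ \tau^2(\kappa+\kappa^2)\}\big).$$

Here $\rho$ is the smoothness and $\Delta$ is the initial loss gap. The bounds match up to absolute constants, and the lower bound holds for all private algorithms. Our main algorithm needs no clipping threshold, no gradient bound and no knowledge of $\tau$. It does evaluate the loss on the whole domain. We show that a black-box algorithm which evaluates it on at most $\delta N/2$ records cannot avoid the dependence on $d$.

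## 1 Introduction

Differentially private training usually clips each per-sample gradient and adds Gaussian noise at every step [2]. Liu et al. [1] point out that this pays repeatedly for information that earlier steps have already revealed. Their method, DPDR, uses the previous noisy gradient as common knowledge and spends most of the budget on the component orthogonal to it. For a $\rho$-smooth loss with bounded gradient variance, their main result (Theorem 2 of [1]) bounds a stationarity measure by

$$\frac{\mathcal L(w_0)}{\gamma T}+O(\rho\gamma\, d\,C_\perp^2\sigma_\perp^2)+\text{clipping bias}.\tag{1}$$

Here $\gamma$ is the step size, $C_\perp$ is a clipping threshold, and $\sigma_\perp^2$ is proportional to the number of steps $T$. Larger models and longer training both increase the noise term.

A record is often much shorter than its gradient. A labelled $32\times32$ colour image has $\ln N\approx1.7\times10^4$, whereas ResNet18 has $d\approx1.1\times10^7$. All gradients of a record are public functions of that one short string. This suggests storing the common knowledge as a weighting of the possible records, which remains useful wherever the model moves.

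For bounded gradients, this is the idea of private multiplicative weights. A variance bound is harder to use. A few records may have enormous gradients, and which records do so changes during training. We address this by giving every possible record its own noise level, which changes together with its weight. One potential function then controls both the gradient error and the privacy cost of each record.

The contributions are as follows.

- **Convergence without dimension or clipping bias.** If $n\epsilon\ge C\sqrt{\ln(nNT)\ln(1/\delta)}$ for an absolute constant $C$, then (1) can be replaced by
$$O\Big(\frac{\Delta}{\gamma T}+\tau^2\,\frac{\sqrt{\ln(nNT)\ln(1/\delta)}}{n\epsilon}\Big),$$
with all iterates private (Theorems 1 and 2).
- **The exact minimax rate.** A second algorithm covers smaller datasets (Theorem 3). A matching lower bound (Theorem 4(a)) then gives the rate in the abstract (Corollary 1). To our knowledge, no earlier work determines a rate for private nonconvex stationarity up to constants.
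- **The computational price.** Removing $d$ requires evaluating a black-box loss on more than $\delta N/2$ records (Theorem 4(b)).

The one hypothesis we add to those of [1] is that the record domain is finite, or can be rounded to a finite one (Remark 1). Our results describe the attainable accuracy, and the algorithms are not practical for images. The case $d<\log_2N$ is not settled here.

## 2 Related Work

**Clipping in DP-SGD.** Analyses under a variance bound trade clipping bias against noise [1, 3, 4]. Their privacy terms grow polynomially with $d$.

**Private stationary points.** For smooth Lipschitz losses, gradient differences give gradient norm $\tilde O((\sqrt d/n\epsilon)^{2/3})$ [5, 6, 7]. An exponential-time warm start gives $\tilde O(d^{2/3}/n\epsilon)$ [8]. For $s$-sparse bounded gradients, [9] obtains $\tilde O(s^{1/8}/(n\epsilon)^{1/4})$. These results need a uniform gradient bound, and the first two become trivial for large $d$.

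**Learning over the record domain.** The closest line of work begins with private multiplicative weights [10] and the projection mechanism [11]. It was applied to convex Lipschitz minimization in [12, 13]. The statistical-query approach of [13] also yields squared gradient norm $\tilde O(G^2\kappa)$ when all gradients have norm at most $G$. We regard that case as known up to logarithms.

For error scaled by the variance, Feldman and Steinke [14] answer adaptive scalar queries to within $O(\mathrm{sd}/\sqrt t)$ using $\tilde O(t^{3/2}\sqrt{\ln N})$ samples. This corresponds to squared error $\tilde O(\tau^2\kappa^{2/3})$, where we obtain $O(\tau^2\kappa)$. PREM [15] gives relative error for a fixed family of bounded nonnegative queries, with additional logarithmic factors. The method of [16] adapts the multiplicative-weights step size to the variance and keeps the usual privacy mechanism.

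**Borrowed techniques.** We use per-record privacy budgets [17] and the wealth process of coin betting [18]. Algorithm 2 combines propose-test-release [19] with stable averaging weights as in [20]; see [21] for a related use in optimization. The new ingredients are in Algorithm 1: the coupling of weights to noise levels, and the triangular sharing of residuals between levels.

Our lower bound adapts standard tools. These are fingerprinting [22], repeated rows [23], Beta priors [24], rare large records [25] and hidden codewords [26]. Its small-sample regime is close to [27].

## 3 Preliminaries

The record domain $\mathcal X$ has $N\ge2$ elements. A dataset $D=(x_1,\dots,x_n)$ has empirical distribution $P$. The loss $\ell:\mathbb R^d\times\mathcal X\to\mathbb R$ is public and continuously differentiable in its first argument. Write

$$\mathcal L(w)=\sum_xP(x)\ell(w,x),\qquad \tau^2(w)=\sum_xP(x)\|\nabla\ell(w,x)-\nabla\mathcal L(w)\|^2 .$$

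Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$ and $\lambda=\ln(1/\delta)$. Constants hidden by $O$, $\Omega$ and $\Theta$ in our results are absolute.

**Definition 1 (Differential privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.

The following form of Gaussian composition is standard. It is proved in the Appendix, as are all later results.

**Lemma 1 (Adaptive Gaussian releases).** Consider a mechanism that makes a bounded number of releases. Given the past, release $k$ has law $\mathcal N(\mu_k(D),\Sigma_k)$, where $\Sigma_k$ depends only on the past. Suppose that on every transcript

$$\sum_k\|\Sigma_k^{-1/2}(\mu_k(D)-\mu_k(D'))\|^2\le\frac{\epsilon^2}{4\lambda}.$$

Then the inequality in Definition 1 holds for the pair $D,D'$.

## 4 Proposed Methods

### 4.1 Common Knowledge as a Weighting of Records

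Fix a model $w$ and write $g(x)=\nabla\ell(w,x)$. Any public weights $q$ decompose the gradient as

$$\nabla\mathcal L(w)=\underbrace{\sum_xq(x)g(x)}_{\text{common knowledge}}+\underbrace{\sum_x(P(x)-q(x))g(x)}_{\text{residual}}.$$

We use the noisy residual only to improve $q$, and we move the model along the first sum. Noise then affects the weights only through inner products with the vectors $g(x)$. The variance of such an inner product does not depend on $d$.

A simple attempt would clip at level $C$ and apply a method for bounded queries. Balancing a squared error of about $C^2\kappa$ against a squared bias of about $\tau^4/C^2$ gives only $\tau^2\sqrt\kappa$. The loss comes from calibrating the noise for all records to the few large ones.

### 4.2 Decomposition by Levels and Reconstruction

**State.** Given $w_0$, $T$, a step size $\gamma$ and $\Delta>0$, set

$$A=\frac\Delta\gamma,\qquad B=\ln(81nNT^6),\qquad \eta=\frac{8\sqrt{(B+1)\lambda}}{n\epsilon},\qquad R=4\gamma T\sqrt A .$$

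Every $x\in\mathcal X$ has a *scale* $S(x)$, initially $A$, and a *charge* $b(x)$, initially $0$. They determine its *wealth* and its *weight*:

$$W(x)=\frac{A^2e^{b(x)}}{N\,S(x)},\qquad q(x)=\frac{W(x)}{S(x)}.\tag{2}$$

Call $x$ *active* if $b(x)\le B$ and $S(x)\ge Ae^{-B}$. Only active records are updated, so an inactive record stays inactive.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Set $g(x)=\nabla\ell(w_t,x)$ for all $x\in\mathcal X$. Let $G=\max_x\|g(x)\|$ and $1/h=1+\lceil 8G^2e^{7B}/(\eta A)\rceil$.
2. Perform $1/h$ *rounds*, each consisting of the following operations.
   - *Decompose.* For $j\in\mathbb Z$, let level $\mathcal X_j$ consist of the active $x$ with $2^j\le S(x)<2^{j+1}$.
   - *Perturb.* For each nonempty level, release
   $$y_j=\sum_{x\in\mathcal X_j}(P(x)-q(x))g(x)+\mathcal N\big(0,\ \eta2^{j-1}h^{-1}I\big),$$
   with independent noises. Put $y_j=0$ for empty levels.
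   - *Reconstruct.* Store $\hat g=\sum_{x\text{ active}}q(x)g(x)$.
   - *Update.* For each $j$ and $x\in\mathcal X_j$, compute
   $$a(x)=\frac{h\eta\|g(x)\|^2}{S(x)},\qquad \xi(x)=\frac{h}{S(x)}\Big\langle g(x),\sum_{k\le j}y_k\Big\rangle .$$
   Then set $S(x)\leftarrow S(x)e^{2a(x)-\xi(x)}$ and $b(x)\leftarrow b(x)+a(x)$.
3. Let $\tilde g_t$ be the average of the vectors $\hat g$ stored in this step. Set $w_{t+1}=w_t-\gamma\tilde g_t$.
4. If $\|w_{t+1}-w_0\|>R$, set $w_{t+1}=\dots=w_T=w_0$ and stop.

**Discussion.** The charge $b(x)$ measures the privacy cost of $x$. By (2), it is the logarithm of $W(x)S(x)$ up to an additive constant. A record can therefore exhaust its budget only if its wealth or its scale becomes very large, and the analysis bounds both for records of $D$. Each level learns from its own residual and from those of all less noisy levels. This triangular rule avoids any loss in the number of levels.

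**Small datasets.** Algorithm 1 requires $\eta\le1/32$. Outside that range the target error is of order at least $\tau^2$, so a robust average can stand in for the gradient. At a model $w$, put $g_i=\nabla\ell(w,x_i)$, and let $c_i(w)$ be the fraction of indices $k$ with $\|g_i-g_k\|\le10\tau$. Define

$$p_i=(c_i(w)-\tfrac23)_+,\qquad \bar g(w)=\frac{\sum_ip_ig_i}{\sum_ip_i},\qquad s(D)=\inf_w\sum_ic_i(w),\qquad \nu=\frac{(800\tau)^2\,T\ln(2/\delta)}{(n\epsilon)^2}.$$

**Algorithm 2.** Draw $\zeta$ with density proportional to $e^{-\epsilon|\zeta|/4}$ on $[-0.03n,0.03n]$. If $s(D)+\zeta<0.95n$, set all iterates to $w_0$ and stop. Otherwise let $q$ be uniform on $\mathcal X$, and for $t=0,\dots,T-1$:

1. Define $g$ and $G$ as in Algorithm 1, and let $1/h=1+\lceil32G^2/\nu\rceil$.
2. Perform $1/h$ rounds. In each, store $\hat g=\sum_xq(x)g(x)$ and release $y=\bar g(w_t)-\hat g+\mathcal N(0,\nu h^{-1}I)$. Then multiply each $q(x)$ by $e^{\xi(x)-a(x)}$ and renormalize, where
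$$\xi(x)=\frac{h}{2\nu}\langle g(x)-\hat g,y\rangle,\qquad a(x)=\frac{h}{4\nu}\|g(x)-\hat g\|^2 .$$
3. Let $\tilde g_t$ be the average of the vectors stored in this step. Set $w_{t+1}=w_t-\gamma\tilde g_t$.

The initial test takes an infimum over all models, so we make no claim about the running time of Algorithm 2.

## 5 Privacy Analysis

**Theorem 1 (Privacy guarantee).** If $\eta\le1/32$, the whole transcript of Algorithm 1, including all iterates, is $(\epsilon,\delta)$-DP. The same holds for Algorithm 2 if $n\epsilon\ge300\lambda$.

Privacy holds for all datasets, with no smoothness or variance assumption. In Algorithm 1, the levels and charges are computed from earlier releases for every possible record. They reveal nothing further about which records are present.

## 6 Convergence Analysis

We use the smoothness and variance assumptions of [1], except that only the average loss needs to be smooth.

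**Assumption 1 (Smoothness).** The gradient $\nabla\mathcal L$ is $\rho$-Lipschitz, and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.

**Assumption 2 (Bounded variance).** For all $w$, $\tau^2(w)\le\tau^2$.

For Algorithm 1, define the potential

$$\Phi=\sum_{x\in\mathcal X}\big(W(x)+P(x)S(x)\big).$$

Let $\Phi_t$ and $\mathcal F_t$ be the potential and the history after $t$ steps, so that $\Phi_0=2A$. Let $\bar r_t$ be the average, over the rounds of step $t$, of the residual $\sum_{x\text{ active}}(P(x)-q(x))g(x)$. As long as every record of $D$ is active, $\bar r_t=\nabla\mathcal L(w_t)-\tilde g_t$.

**Lemma 2 (Reconstruction error).** Let $\eta\le1/32$. At every step that Algorithm 1 executes,

$$\mathbb E\big[\Phi_{t+1}+\tfrac12\|\bar r_t\|^2\,\big|\,\mathcal F_t\big]\le\Phi_t+4\eta\big(\tau^2(w_t)+\|\nabla\mathcal L(w_t)\|^2\big).$$

Moreover, $\Phi\ge18T^3A$ whenever some record of $D$ is inactive.

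**Theorem 2 (Convergence without clipping).** Under Assumption 1, with $\gamma\le1/\rho$ and $\eta\le1/32$, Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\underbrace{\frac{25\Delta}{\gamma T}}_{\text{gradient descent}}+\underbrace{\frac{40\eta}{T}\sum_{t<T}\mathbb E\,\tau^2(w_t)}_{\text{privacy}} .$$

Under Assumption 2, the privacy term is at most $40\eta\tau^2$.

In contrast with (1), the privacy term contains neither $d$ nor $\rho$, and $T$ enters only through a logarithm added to $\ln N$. There is no bias term. The bound also adapts to the variance actually met along the trajectory.

**Theorem 3 (Convergence on small datasets).** Under Assumptions 1 and 2, with $\gamma\le1/\rho$, Algorithm 2 satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\frac{2\Delta}{\gamma T}+O\big(\tau^2(1+\kappa^2)\big).$$

**Remark 1 (Continuous records).** Let the domain be infinite. Suppose Assumption 2 holds and each $\ell(\cdot,x)$ is nonnegative and $\rho$-smooth, with $\ell(w_0,x)\le\Delta$. Suppose also that rounding records to a fixed set of $N$ points changes every gradient on the ball $\|w-w_0\|\le R$ by at most $\omega$. The rounded data satisfy Assumption 1 and have variance at most $(\tau+\omega)^2$ on this ball, which contains all iterates. Running Algorithm 1 on them therefore gives, for the original loss, the bound

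$$\frac{50\Delta}{\gamma T}+80\eta(\tau+\omega)^2+2\omega^2 .$$

For records in $[0,1]^p$ and gradients that are $H$-Lipschitz in the record under $\|\cdot\|_\infty$, one can take $\ln N\le p\ln(2+H/\omega)$.

## 7 Optimality Results

The *risk* of a mechanism $M$ is the supremum of $\mathbb E\|\nabla\mathcal L(M(D))\|^2$ over datasets that satisfy Assumptions 1 and 2. A *black-box* mechanism learns the loss only through queries, each of which reveals the function $\ell(\cdot,x)$ for one record $x$. It must be private for every fixed loss.

**Theorem 4 (Lower bounds).** Let $\delta\le\min\{n^{-2},10^{-9}\}$ and $n\epsilon\ge\lambda$. Let $m$ be an integer with $700\lambda\le m\le d$, and put $\kappa_m=\sqrt{m\lambda}/(n\epsilon)$. The risk is

$$\Omega\big(\min\{\rho\Delta,\ \tau^2(\kappa_m+\kappa_m^2)\}\big)$$

in each of the following cases.

- **(a)** If $N>2^m$, there is one loss for which this holds for every $(\epsilon,\delta)$-DP mechanism.
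- **(b)** If $N\ge2n$, then for every black-box $(\epsilon,\delta)$-DP mechanism making at most $\delta N/2$ queries, it holds for some loss.

In both cases, each $\ell(\cdot,x)$ is a convex $\rho$-smooth quadratic.

Part (b) allows $m=d$ even when $d$ is much larger than $\ln N$. It applies, for instance, to DPDR when $N\ge2n/\delta$, since DPDR evaluates the loss only on its training records.

Let $\mathcal R$ be the supremum, over losses, of the infimum of the risk over all $(\epsilon,\delta)$-DP mechanisms.

**Corollary 1 (Minimax rate).** Suppose that

$$d\ge\log_2N,\qquad \ln N\ge\max\{500\lambda,\ \ln(\rho\Delta/\tau^2)\},\qquad n\epsilon\ge300\lambda,\qquad \delta\le\min\{n^{-2},10^{-9}\}.$$

Then

$$\mathcal R=\Theta\left(\min\Big\{\rho\Delta,\ \ \tau^2\,\frac{\sqrt{\ln N\ln(1/\delta)}}{n\epsilon}+\tau^2\,\frac{\ln N\ln(1/\delta)}{(n\epsilon)^2}\Big\}\right).$$

## 8 Conclusion

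When a model has more parameters than a record has bits, private stationarity under bounded variance has the same rate for nonconvex losses as for quadratics. Smoothness and the initial gap affect that rate only through the trivial bound $\rho\Delta$. Two questions remain. One is the rate for $d<\log_2N$. The other is which structured losses allow the sums over $\mathcal X$ to be approximated efficiently.

## References

1. Y. Liu, L. Xiong, Y. Liu, Y. Gu, R. Liu, H. Chen. DPDR: Gradient decomposition and reconstruction for differentially private deep learning. arXiv:2406.02744.
2. M. Abadi et al. Deep learning with differential privacy. CCS 2016.
3. X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS 2020.
4. A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML 2023.
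5. R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.
6. H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS 2022.
7. T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML 2023.
8. A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173.
9. B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
10. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
11. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.
12. J. Ullman. Private multiplicative weights beyond linear queries. arXiv:1407.1571.
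13. V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. Mathematics of Operations Research, 2021.
14. V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.
15. B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
16. M. A. Benstaali, H. Louafi, N. Bessah. A Bernstein-type variance-adaptive PMW mechanism for DP query release. arXiv:2611.33045.
17. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
18. F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS 2016.
19. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
20. H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
21. H. Asi, D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. AISTATS 2024.
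22. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
23. T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
24. T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
25. R. F. Barber, J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
26. J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC 2013.
27. N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.

## A Appendix: Proofs

### A.1 Elementary Facts

Assumption 1 gives $\|\nabla\mathcal L(w_0)\|^2\le2\rho\Delta$. For $\gamma\le1/\rho$ and any vector $u$, smoothness also gives

$$\mathcal L(w-\gamma u)\le\mathcal L(w)-\tfrac\gamma2\|\nabla\mathcal L(w)\|^2+\tfrac\gamma2\|u-\nabla\mathcal L(w)\|^2.\tag{3}$$

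**Lemma 3.** Let $\xi$ be Gaussian with mean $\mu$ and variance at most $a$, where $a\le1/32$ and $\mu^2\le a/2$. Then

$$\mathbb Ee^{\xi-a}\le1+\mu,\qquad \mathbb Ee^{2a-\xi}\le1-\mu+4a .$$

*Proof.* Since $|\mu|\le1/8$, we have $e^{\pm\mu-\mu^2}\le1\pm\mu$. Hence $\mathbb Ee^{\xi-a}\le e^{\mu-a/2}\le1+\mu$. Likewise,

$$\mathbb Ee^{2a-\xi}\le e^{-\mu+5a/2}\le(1-\mu)e^{3a}.$$

The second claim follows from $e^{3a}-1\le3.3a$ and $1-\mu\le9/8$. ∎

*Proof of Lemma 1.* Put $u_k=\Sigma_k^{-1/2}(\mu_k(D)-\mu_k(D'))$ and $s^2=\epsilon^2/(4\lambda)$. Under $D$, the log-likelihood ratio of the transcript is $Y+\frac12\sum_k\|u_k\|^2$, where $Y=\sum_k\langle u_k,z_k\rangle$ and the $z_k$ are fresh standard Gaussians.

Each $u_k$ is determined by the past, so $\mathbb E\exp(tY-\frac{t^2}2\sum_k\|u_k\|^2)=1$ for all $t$. Thus $\mathbb Ee^{tY}\le e^{t^2s^2/2}$. With probability at least $1-\delta$, the log-likelihood ratio is therefore at most

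$$s\sqrt{2\lambda}+s^2/2\le\epsilon/\sqrt2+\epsilon/8<\epsilon .\qquad∎$$

### A.2 Theorem 1

In both algorithms the iterates stay in a fixed bounded set, so the number of rounds is bounded.

**Algorithm 1.** By the choice of $h$, every active $x$ satisfies

$$hG^2\le\tfrac18\eta Ae^{-7B}\le\tfrac18\eta S(x)e^{-6B}.\tag{4}$$

Hence $a(x)\le1/32$. On every transcript, the final charge of every $x\in\mathcal X$ is thus at most $B+1$.

Fix the past, which fixes $g$, $h$, $S$, $q$ and the levels. One copy of $x\in\mathcal X_j$ contributes $g(x)/n$ to the mean of $y_j$. Since $2^{j-1}>S(x)/4$, its normalized contribution has squared norm

$$\frac{h\|g(x)\|^2}{n^2\eta2^{j-1}}\le\frac{4a(x)}{(n\eta)^2}.$$

An inactive record contributes nothing. When $x$ is replaced by $x'$, the inequality $\|u-u'\|^2\le2\|u\|^2+2\|u'\|^2$ bounds the sum in Lemma 1 by

$$\frac{16(B+1)}{(n\eta)^2}=\frac{\epsilon^2}{4\lambda}.$$

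**Algorithm 2.** Replacing one record affects fewer than $2n$ ordered pairs of indices, so $s(D)$ changes by at most $2$. A shift by at most $2$ changes the density of $\zeta$ by a factor of at most $e^{\epsilon/2}$, except on an end interval of mass at most

$$\frac{e^{\epsilon/2}-1}{2(e^{0.0075n\epsilon}-1)}\le\frac\delta2 .$$

The test is therefore $(\epsilon/2,\delta/2)$-DP.

Let $D,D'$ be neighbours. If both scores are below $0.92n$, both runs always stop at the test. Otherwise both scores are at least $0.9n$, since $n\ge300$. Fix $w$, and use primes for quantities computed from $D'$. Then $\sum_ip_i$ and $\sum_ip_i'$ both exceed $n/5$.

A gradient with positive weight in either dataset has more than $2n/3$ indices within distance $10\tau$ in that dataset. Any two such index sets share an unchanged index. So any two of these gradients are within $20\tau$ of each other, and each is within $20\tau$ of $\bar g$. Now

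$$\Big(\sum_ip_i'\Big)(\bar g'-\bar g)=\sum_i\big[p_i'(g_i'-\bar g)-p_i(g_i-\bar g)\big].$$

An unchanged index has $|p_i'-p_i|\le1/n$, so its term has norm at most $20\tau/n$. The term of the changed index has norm at most $40\tau/3$. Hence $\|\bar g'-\bar g\|\le200\tau/n$.

The values of $h$ over all rounds add up to $T$, so the sum in Lemma 1 is at most

$$\frac T\nu\Big(\frac{200\tau}n\Big)^2=\frac{(\epsilon/2)^2}{4\ln(2/\delta)}.$$

The training phase thus satisfies the $(\epsilon/2,\delta/2)$ inequality for this pair, in both directions. Composing it with the independent test completes the proof. ∎

### A.3 Lemma 2

Condition on the history before a round. Put

$$r_j=\sum_{x\in\mathcal X_j}(P(x)-q(x))g(x),\qquad r_{\le j}=\sum_{k\le j}r_k,\qquad r=\sum_jr_j .$$

For $x\in\mathcal X_j$, the variable $\xi(x)$ is Gaussian with mean $\mu(x)=h\langle g(x),r_{\le j}\rangle/S(x)$. Since $\sum_{k\le j}2^{k-1}=2^j\le S(x)$, its variance is at most

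$$\frac{h^2\|g(x)\|^2}{S(x)^2}\cdot\frac{\eta S(x)}h=a(x).$$

By (2), an active record has $q(x)\le e^{3B}/N$. Hence $\|r_{\le j}\|\le2Ge^{3B}$, and (4) gives

$$\mu(x)^2\le\frac{h\|g(x)\|^2}{S(x)^2}\cdot4hG^2e^{6B}\le\frac{a(x)}2 .$$

So Lemma 3 applies. The round multiplies $W(x)$ by $e^{\xi(x)-a(x)}$ and $S(x)$ by $e^{2a(x)-\xi(x)}$. Writing $\Phi'$ for the new potential and using $W=qS$, we get

$$\begin{aligned}\mathbb E\Phi'-\Phi&\le\sum_{x\text{ active}}\big[(q(x)-P(x))S(x)\mu(x)+4P(x)S(x)a(x)\big]\\&\le-h\sum_j\langle r_j,r_{\le j}\rangle+4h\eta\sum_xP(x)\|g(x)\|^2 .\end{aligned}$$

The triangular sum satisfies

$$\sum_j\langle r_j,r_{\le j}\rangle=\tfrac12\|r\|^2+\tfrac12\sum_j\|r_j\|^2\ge\tfrac12\|r\|^2 .$$

Also, $\sum_xP(x)\|g(x)\|^2=\tau^2(w_t)+\|\nabla\mathcal L(w_t)\|^2$. Summing over the $1/h$ rounds and using convexity of $\|\cdot\|^2$ proves the first claim.

Now let $x$ be an inactive record of $D$, so that $P(x)\ge1/n$. If $b(x)>B$, then

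$$\Phi\ge W(x)+\frac{S(x)}n\ge2\sqrt{\frac{A^2e^B}{nN}}=18T^3A .$$

If instead $S(x)<Ae^{-B}$, then $\Phi\ge W(x)\ge Ae^B/N\ge18T^3A$. ∎

### A.4 Theorem 2

Shift $\mathcal L$ so that its infimum is $0$, and write $\nabla_t=\nabla\mathcal L(w_t)$. Let $t_*$ be the first $t$ such that, after $t$ steps, some record of $D$ is inactive, or the algorithm has stopped, or $t=T$. This is a stopping time.

Define $\hat w_0=w_0$, and $\hat w_{t+1}=w_t-\gamma(\nabla_t-\bar r_t)$ for $t<t_*$. Then $\hat w_t=w_t$ for $t<t_*$. For $t\le t_*$, let

$$Z_t=\frac{\mathcal L(\hat w_t)}\gamma+2\Phi_t+\sum_{s<t}\Big(\tfrac14\|\nabla_s\|^2+\tfrac12\|\bar r_s\|^2\Big).$$

All its terms are nonnegative, and $Z_0\le5A$. On the event $t<t_*$, inequality (3) and Lemma 2 give

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+\big(8\eta-\tfrac14\big)\|\nabla_t\|^2+8\eta\tau^2(w_t)\le Z_t+8\eta\tau^2(w_t).$$

Therefore

$$\mathbb EZ_{t_*}\le5A+8\eta\sum_{t<T}\mathbb E\,\tau^2(w_t).\tag{5}$$

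By definition, $\sum_{t<t_*}\|\nabla_t\|^2\le4Z_{t_*}$. We claim that $\sum_{t_*\le t<T}\|\nabla_t\|^2\le Z_{t_*}$ on every run. This is trivial if $t_*=T$. Otherwise there are two cases.

*Some record of $D$ is inactive after $t_*$ steps.* Lemma 2 gives $Z_{t_*}\ge36T^3A$. Every iterate is within $R$ of $w_0$, and $\rho\le1/\gamma$, so

$$\|\nabla_t\|\le\sqrt{2A}+R/\gamma\le6T\sqrt A .$$

The remaining sum is thus at most $36T^3A$.

*All records of $D$ are active and the algorithm has stopped.* Then $\|\hat w_{t_*}-w_0\|>R$. By Cauchy–Schwarz,

$$16\gamma^2T^2A=R^2<\gamma^2T\sum_{s<t_*}\|\nabla_s-\bar r_s\|^2\le6\gamma^2TZ_{t_*}.$$

Hence $Z_{t_*}>2TA$. The remaining iterates equal $w_0$, so the remaining sum is at most $2TA$.

It follows that $\sum_{t<T}\|\nabla_t\|^2\le5Z_{t_*}$ on every run. Combining this with (5) proves the theorem. ∎

### A.5 Theorem 3

Assumption 2 gives $n^{-2}\sum_{i,k}\|g_i-g_k\|^2\le2\tau^2$ at every $w$. By Markov's inequality $s(D)\ge0.98n$, so the test always passes.

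At least $3n/4$ of the $g_k$ are within $2\tau$ of $\nabla\mathcal L(w)$. Every $g_i$ with positive weight is within $10\tau$ of one of them. Hence $\|\bar g(w)-\nabla\mathcal L(w)\|\le12\tau$.

Condition on the history before a round. The variable $\xi(x)$ is Gaussian with variance $a(x)$ and mean

$$\mu(x)=\frac h{2\nu}\langle g(x)-\hat g,\bar g-\hat g\rangle .$$

The choice of $h$ gives $a(x)\le hG^2/\nu\le1/32$ and $\mu(x)^2\le4a(x)hG^2/\nu\le a(x)/2$. Since $\sum_xq(x)\mu(x)=0$, Lemma 3 shows that the normalizing constant has expectation at most $1$. By Jensen's inequality, its logarithm has expectation at most $0$.

Let $\Psi=2\nu\sum_xP(x)\ln(1/q(x))$, which is nonnegative and starts at $2\nu\ln N$. Put $u=\nabla\mathcal L(w_t)-\hat g$. Then

$$\begin{aligned}\mathbb E\Psi'-\Psi&\le2\nu\sum_xP(x)\big(a(x)-\mu(x)\big)\\&\le\tfrac h2\big(\tau^2+\|u\|^2\big)-h\big(\|u\|^2-12\tau\|u\|\big)\\&\le h\big(145\tau^2-\tfrac14\|u\|^2\big).\end{aligned}$$

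Summing over all rounds and using convexity gives

$$\sum_{t<T}\mathbb E\|\tilde g_t-\nabla\mathcal L(w_t)\|^2\le8\nu\ln N+580T\tau^2=O\big(T\tau^2(1+\kappa^2)\big).$$

Summing (3) over the steps completes the proof. ∎

### A.6 Theorem 4

**Parameters.** Set

$$K=\Big\lfloor\frac\lambda{4\epsilon}\Big\rfloor,\qquad k_0=\Big\lfloor\sqrt{\frac m{700\lambda}}\Big\rfloor,\qquad n'=\min\{n,Kk_0\},\qquad k=\Big\lceil\frac{n'}K\Big\rceil,$$

$$\phi=\frac{n'}n,\qquad v=700k^2\lambda,\qquad \beta=\frac vm .$$

Then $1\le K\le n$, $1\le k\le k_0$ and $0<\beta\le1$. Choose integers $n_1,\dots,n_k\in[1,K]$ with sum $n'$.

**The instance.** Draw $\theta\in(-1,1)^m$ with independent coordinates of density proportional to $(1-\theta_j^2)^{\beta-1}$. Thus $\mathbb E\theta_j^2=1/(2\beta+1)$. Given $\theta$, draw $X_1,\dots,X_k\in\{\pm1\}^m$ with all entries independent and $\mathbb EX_i=\theta$. Put $\bar X=\sum_in_iX_i/n'$.

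Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$, and translate so that $w_0=0$. Let

$$\ell(w,x)=\tfrac\rho2\|w\|^2-\alpha\langle w,\psi(x)\rangle,\qquad \alpha^2=\min\Big\{\frac{\tau^2}{2000\phi v},\ \frac{2\rho\Delta}{\phi^2m}\Big\}.$$

Here $\psi:\mathcal X\to\{\pm1\}^m\cup\{0\}$ vanishes at a fixed record $x_\circ$, and is chosen as follows.

- In case (a), $\psi$ is a fixed surjection, and $z_i$ is a fixed preimage of $X_i$.
- In case (b), $z_1,\dots,z_k$ are distinct uniformly random records other than $x_\circ$. We set $\psi(z_i)=X_i$, and $\psi=0$ elsewhere.

The dataset has $n_i$ copies of each $z_i$ and $n-n'$ copies of $x_\circ$. Hence $\nabla\mathcal L(w)=\rho w-\alpha\phi\bar X$.

The initial gap is $\alpha^2\phi^2\|\bar X\|^2/(2\rho)\le\Delta$, so Assumption 1 always holds. If $\phi<1$, then $k=k_0$ and $v\ge m/4$, so the gradient variance is at most $\alpha^2\phi m\le4\alpha^2\phi v$. If $\phi=1$, it is at most $\alpha^2\sum_in_i\|X_i-\theta\|^2/n$, whose expectation is at most $2\alpha^2v$. In both cases Assumption 2 holds with probability at least $0.999$.

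**No private mechanism estimates $\bar X$ well.** Given the output $w$, let $f$ be the Euclidean projection of $\rho w/(\alpha\phi)$ onto $[-1,1]^m$. We show that

$$\mathbb E\|f-\bar X\|^2>m/100.\tag{6}$$

Suppose not, and put $Y_i=\langle f,X_i-\theta\rangle$. Differentiating the likelihood gives

$$\mathbb E\Big[f_j\sum_i(X_{ij}-\theta_j)\,\Big|\,\theta\Big]=(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E[f_j\mid\theta].$$

Integrate by parts against the prior, noting that the boundary terms vanish because $\beta>0$. Since $\mathbb E\langle\bar X,\theta\rangle=\mathbb E\|\theta\|^2\ge m/3$, we obtain

$$\sum_i\mathbb EY_i=2\beta\,\mathbb E\langle f,\theta\rangle\ge2\beta\Big(\frac m3-\frac m{10}\Big)\ge\frac{2v}5.\tag{7}$$

For an upper bound, let $V=\sum_j(1-\theta_j^2)$ and $U_i=\|X_i-\theta\|_1$. These are sums of independent terms in $[0,1]$ and $[0,2]$ respectively, and each sum has mean at most $2v$. Therefore $\mathbb Ee^V\le e^{4v}$ and $\mathbb Ee^{U_i/2}\le e^{2v}$. Using $u_+\le e^{u/2}$ and $v\ge\lambda$, we get

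$$\Pr[V>5v]\le\delta,\qquad \mathbb E(U_i-6v)_+\le\delta .$$

Let $f'\in[-1,1]^m$ be independent of $X_i$ given $\theta$. Put $s=\frac12\sqrt{\lambda/v}\le\frac12$ and $y=5\sqrt{v\lambda}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\big[e^{s\langle f',X_i-\theta\rangle}\,\big|\,\theta,f'\big]\le e^{s^2V}.$$

Consequently,

$$\Pr[\langle f',X_i-\theta\rangle>y]\le\delta+e^{5vs^2-sy}\le2\delta .$$

Let $f^{(i)}$ be the value of $f$ when the $n_i$ records of group $i$ are replaced by $x_\circ$ and the loss is unchanged.

In case (a), $f^{(i)}$ is independent of $X_i$ given $\theta$.

In case (b), couple this run with one in which $\psi(z_i)$ is also changed to $0$. Given $\theta$ and the other groups, the second run is independent of $(z_i,X_i)$, and $z_i$ is uniform on $N-k\ge N/2$ records. The two runs agree unless the second queries $z_i$, which has probability at most $\delta$.

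In both cases, then, $\Pr[\langle f^{(i)},X_i-\theta\rangle>y]\le3\delta$. Apply group privacy conditionally on the instance. Since $n_i\epsilon\le\lambda/4$,

$$\Pr[Y_i>y]\le e^{n_i\epsilon}(3\delta+n_i\delta)\le4n_i\delta^{3/4}.$$

Because $Y_i\le U_i$, we have $Y_i\le y+6v\,\mathbf 1[Y_i>y]+(U_i-6v)_+$. Using $n\le\delta^{-1/2}$ and $\delta\le10^{-9}$,

$$\sum_i\mathbb EY_i\le5k\sqrt{v\lambda}+24vn\delta^{3/4}+k\delta\le v\Big(\frac5{\sqrt{700}}+25\delta^{1/4}\Big)<\frac{2v}5 .$$

This contradicts (7) and proves (6).

**The risk.** We always have

$$\|f-\bar X\|^2\le\min\Big\{4m,\ \frac{\|\nabla\mathcal L(w)\|^2}{(\alpha\phi)^2}\Big\}.$$

Instances that violate Assumption 2 contribute at most $0.004m$ to (6). So some instance satisfying both assumptions has

$$\mathbb E\|\nabla\mathcal L(w)\|^2\ge0.006\,\alpha^2\phi^2m=\Omega\big(\min\{\rho\Delta,\ \tau^2\phi m/v\}\big).$$

Finally, $Kk_0/n=\Theta(\kappa_m)$. If $\phi<1$, then $\kappa_m=O(1)$ and $\phi m/v\ge\phi=\Theta(\kappa_m)$. If $\phi=1$, then $\kappa_m=\Omega(1)$ and $k\le2n/K$, so $m/v=\Omega(\kappa_m^2)$. In both cases $\phi m/v=\Omega(\kappa_m+\kappa_m^2)$. ∎

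### A.7 Corollary 1

For the lower bound, apply Theorem 4(a) with $m=\lfloor\log_2(N-1)\rfloor$. The hypotheses give $700\lambda\le m\le d$ and $\kappa_m=\Theta(\kappa)$.

For the upper bound, returning $w_0$ has risk at most $2\rho\Delta$. To obtain the other term, take $\gamma=1/\rho$ and $T=\lceil n\rho\Delta/\tau^2\rceil$, and return a uniformly random iterate among $w_0,\dots,w_{T-1}$. Then $\Delta/(\gamma T)\le\tau^2/n\le\tau^2\kappa$.

The hypotheses also give $n\le N$ and $T\le nN$, so $B=O(\ln N)$ and $\eta=O(\kappa)$. If $\eta\le1/32$, Algorithm 1 has risk $O(\tau^2\kappa)$ by Theorem 2. Otherwise $\kappa=\Omega(1)$, and Algorithm 2 has risk $O(\tau^2\kappa^2)$ by Theorem 3. In each case the algorithm used is private by Theorem 1. ∎
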